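\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\top}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\essinf}{ess\,inf}

\begin{document}

\title{When is the Nash allocation of systemic risk unique?\\ A cut criterion and the Eisenberg-Noe case}
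\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nash allocation charges each bank the least capital that makes its share of the systemic outcome acceptable, given the capital of the other banks. Ararat and Feinstein proved uniqueness for $N$ banks when the self-preferential constant is below $1/(N-1)$, and left uniqueness for general Eisenberg-Noe networks open. We bound the spillovers between banks by two matrices and prove existence and uniqueness when a spectral radius, maximized over all cuts of the system, is below one. This requires continuous increasing aggregation on a rectangular domain and finite best responses, but neither concavity nor coherence. The criterion is sharp for every pair of bounding matrices, and it gives the optimal self-preferential threshold $\lfloor N^2/4\rfloor^{-1/2}$. It also settles the open question. In every Eisenberg-Noe network in which all banks have obligations to society, the Nash allocation of the natural decomposition is unique for every bounded shock and all monetary risk measures.
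\end{abstract}

\section{Introduction}\label{sec:intro}

A systemic risk measure specifies which vectors of capital make a financial system acceptable. A regulator must then pick one of them. \citet{AF} proposed to do so through a game. The aggregate outcome is split into one component per bank, and each bank holds the least capital that makes its own component acceptable. An equilibrium of this game is a \emph{Nash allocation}. It determines the capital requirements only if it is unique.

For concave aggregation functions and a coherent risk measure that is continuous from above, \citet{AF} prove existence under feasibility conditions. They give the following uniqueness results.
\begin{itemize}
\item \textbf{General aggregation:} Suppose that a unit of capital at another bank is never worth more to a bank than $L$ units of its own. Then the Nash allocation is unique if $L<1/(N-1)$ (their Theorem~3.12).
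\item \textbf{Eisenberg-Noe aggregation:} The Nash allocation is unique if the shock is deterministic, or if every bank owes more than the fraction $(N-2)/(N-1)$ of its liabilities to society (their Corollary~4.5). For the $87$ banks of their case study, this fraction exceeds $98.8\%$. The general case is left open in their Remark~4.6.
\end{itemize}
Both thresholds come from asking that the best response map be a contraction. We use instead the way in which capital travels through the system. A matrix $P$ records how a unit of capital at one bank can be replaced by transfers to the others. A matrix $Q$ records any further compensation that an individual bank needs after this replacement. The \emph{cut radius} $\kappa(P,Q)$ is the largest spectral radius obtained by splitting the banks into two groups and adding to $P$ those entries of $Q$ that cross the split.

This paper makes three contributions, all for bounded shocks and continuous increasing aggregation functions with rectangular domains. First, we prove \textbf{existence and uniqueness} whenever $\kappa(P,Q)<1$ and best responses are finite (Theorem~\ref{thm:main}). Concavity is not needed, and each bank may use its own monetary risk measure, for instance Value-at-Risk. Second, we prove \textbf{sharpness}. Every pair with $\kappa(P,Q)\geq1$ admits an affine example with a continuum of Nash allocations (Theorem~\ref{thm:sharp}). In particular, the threshold $1/(N-1)$ improves to the optimal value $\lfloor N^2/4\rfloor^{-1/2}$. Third, we prove \textbf{uniqueness for all Eisenberg-Noe networks} with positive obligations to society, under the natural decomposition (Theorem~\ref{thm:EN}). There the Nash allocation cannot be improved by any coalition, is Lipschitz in the shock, and is the limit of a geometrically convergent iteration.

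Section~\ref{sec:literature} discusses related work and Section~\ref{sec:background} fixes the setting. Section~\ref{sec:nash} contains the general theory, which Section~\ref{sec:EN} applies to clearing networks. Section~\ref{sec:conclusion} closes with an open problem.

\subsection{Literature Review}\label{sec:literature}

Systemic risk measures built from aggregation functions go back to \citet{CIM} and, in set-valued form, to \citet{FRW}. The closest work is \citet{AF}, from which we take the game. Our hypothesis combines their self-preferential property with an inequality for clearing payments from their Proposition~4.1. They use that inequality to show that the minimizers of a convex program are Nash allocations (their Theorem~4.4). We show that this program has exactly one minimizer and that there are no other Nash allocations.

The game has strategic substitutes. For network games with truncated linear best responses, uniqueness for all intercepts is equivalent to a P-matrix property \citep{NL}. Conditions on the lowest eigenvalue appear in \citet{BKD} and \citet{PO}. If $P=0$ and best responses are linear, our criterion amounts to the vertex test for interval P-matrices of \citet{BG} and \citet{RR}. The number $\lfloor N^2/4\rfloor^{1/2}$ is familiar from the bound of \citet{Con} on the lowest eigenvalue of a graph. The case $P=0$ is thus a nonlinear counterpart of known facts. Our main step is to allow $P\neq0$, which is what clearing networks with random assets require.

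When $Q=0$, a linear change of variables reveals an order structure. This idea belongs to the theory of hidden Z-matrices and least elements \citep{Man,CP}. See \citet{Tam} for nonlinear Z-functions and \citet{BC} for linear-quadratic games with hidden complementarities. Our proofs also borrow three techniques: the toppling procedure of the divisible sandpile \citep{LP}, a static form of the reflection map of \citet{HR}, and policy improvement \citep{How}.

\section{Background and Notation}\label{sec:background}

Let $N\geq2$ and $[N]:=\{1,\ldots,N\}$. We write $e_i$ for the unit vectors, $\one$ for the vector of ones and $I$ for an identity matrix. Inequalities, absolute values $|x|$ and positive parts $x^+$ are componentwise, and $\|x\|_1:=\one^\T|x|$. The vector $(t,m_{-j})$ is $m$ with its $j$th entry replaced by $t$. Row $i$ of a matrix $M$, read as a column, is $M_{i\cdot}$. A subset of $\R^N$ is \emph{rectangular} if it is empty or a product of sets of the form $\R$ or $[a,\infty)$.

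We use the following facts on the spectral radius $\spr(M)$ of a nonnegative matrix \citep[Chapters~2 and~6]{BP}. It is increasing in the entries of $M$. If $\spr(M)<1$, then $(I-M)^{-1}=\sum_{n\geq0}M^n$. If $\spr(M)>0$, then some irreducible principal submatrix has the same spectral radius. If $M$ is irreducible, then $\spr(M)$ has a strictly positive left eigenvector, and every proper principal submatrix has a strictly smaller spectral radius.

\subsection{Risk Measures and Decompositions}

Fix a probability space, and let $L^\infty(\R^N)$ be the space of essentially bounded random vectors. A \emph{(monetary) risk measure} is a decreasing functional $\rho\colon L^\infty(\R)\to\R$ with $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)-c$ for $c\in\R$. These properties give $|\rho(Y)-\rho(Y')|\leq\|Y-Y'\|_\infty$. Throughout, bank $j$ has an arbitrary risk measure $\rho_j$ with acceptance set $\A_j:=\{Y\mid\rho_j(Y)\leq0\}$.

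\begin{definition}\label{defn:agg}
An \textbf{aggregation function} is an increasing function $\Lambda\colon\R^N\times\R^N\to\R\cup\{-\infty\}$ with the following properties. Its domain $\dom\Lambda:=\{\Lambda>-\infty\}$ is nonempty and closed, $\Lambda$ is continuous on it, and fixing either argument leaves a rectangular section of it. A \textbf{decomposition} of $\Lambda$ is a family $(\Lambda_j)_{j\in[N]}$ of aggregation functions with domain $\dom\Lambda$ and sum $\Lambda$.
\end{definition}

For a shock $X\in L^\infty(\R^N)$, let $D(X):=\{m\in\R^N\mid(X,m)\in\dom\Lambda\text{ a.s.}\}$. Let $L^\infty_\Lambda(\R^N)$ be the set of shocks with $D(X)\neq\emptyset$. Since the sections are rectangular, $D(X)=D(\essinf X)$, and this is a rectangular set $\prod_jD_j(X)$.

\citet{AF} additionally require concavity and the following two properties, for every $x\in\R^N$ with $D(x)\neq\emptyset$. We assume these only where stated.
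\begin{itemize}
\item \textbf{Self-feasible:} Some $\bar r\in D(x)$ satisfies $\Lambda_j(x,(\bar r_j,m_{-j}))>0$ for all $j$ and $m\in D(x)$.
\item \textbf{Self-infeasible:} Some $\underline r\in D(x)$ satisfies $\Lambda_j(x,(t,m_{-j}))<0$ for all $j$, $m\in D(x)$ and $t<\underline r_j$.
\end{itemize}

\subsection{Best Responses}\label{sec:br}

Fix a decomposition and $X\in L^\infty_\Lambda(\R^N)$. For $m\in D(X)$, set $f_j^X(m):=-\rho_j(\Lambda_j(X,m))$. We call bank $j$ \emph{acceptable at $m$} if $f_j^X(m)\geq0$. For compact $K\subseteq D(X)$, the function $\Lambda_j$ is bounded and uniformly continuous on $[\essinf X,\esssup X]\times K$. Hence $f_j^X$ is finite, continuous and increasing on $D(X)$. The \emph{best response} and the \emph{surplus} of bank $j$ are
\[
\phi_j^X(m):=\inf\{t\in D_j(X)\mid f_j^X(t,m_{-j})\geq0\}\in[-\infty,\infty],\qquad F_j^X(m):=m_j-\phi_j^X(m).
\]
The map $\phi^X$ is decreasing, and a finite infimum is attained in $D_j(X)$. Bank $j$ is acceptable at $m$ if and only if $F_j^X(m)\geq0$. We drop $X$ from the notation when it is fixed.

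\begin{definition}
A \textbf{Nash allocation} at $X$ is a vector $m\in D(X)$ with $\phi^X(m)=m$. A \textbf{Nash allocation rule} assigns a Nash allocation $r(X)$ to every $X\in L^\infty_\Lambda(\R^N)$.
\end{definition}

If the decomposition is self-feasible and self-infeasible, then $\phi^X$ is finite. Indeed, take $\bar r$ for $x=\essinf X$ and $\underline r$ for $x=\esssup X$. Monotonicity gives $\underline r\leq\phi^X\leq\bar r$ on $D(X)$.

\begin{remark}
If all banks use one coherent risk measure $\rho$, then subadditivity gives $\rho(\Lambda(X,r(X)))\leq0$, so the system as a whole is acceptable. For general risk measures, acceptability of each bank need not imply that of the system \citep[Example~3.8]{AF}, and we do not claim that it does.
\end{remark}

\section{Nash Allocation Rules}\label{sec:nash}

Throughout this section, $P$ and $Q$ are nonnegative $N\times N$ matrices with zero diagonals.

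\begin{definition}\label{defn:pref}
A decomposition is \textbf{$(P,Q)$-preferential} if
\begin{equation}\label{eq:pref}
\Lambda_j(x,m+\delta e_i)\leq\Lambda_j(x,m+\delta P_{i\cdot}+\delta Q_{ij}e_j)
\end{equation}
for all $i\neq j$, $(x,m)\in\dom\Lambda$ and $\delta\geq0$. For $S\subseteq[N]$, let $Q^S_{ij}:=Q_{ij}$ if exactly one of $i,j$ lies in $S$, and $Q^S_{ij}:=0$ otherwise. The \textbf{cut radius} is
\[
\kappa(P,Q):=\max_{S\subseteq[N]}\spr(P+Q^S).
\]
\end{definition}

In words, bank $j$ does not lose when a unit is taken from bank $i$, provided that every bank $k$ receives $P_{ik}$ and bank $j$ receives a further $Q_{ij}$. The self-preferential property with constant $L$ is the case $P=0$, $Q=L(\one\one^\T-I)$. Taking $S=\emptyset$ shows that $\spr(P)\leq\kappa(P,Q)$. When $\spr(P)<1$ and $\kappa(P,Q)<1$, respectively, we write
\[
G:=(I-P^\T)^{-1}\geq0,\qquad C(P,Q):=\max_{S\subseteq[N]}\max_{i\in[N]}\big[(I-P-Q^S)^{-1}\one\big]_i.
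\]

We first derive estimates for best responses (Section~\ref{sec:compare}). We then prove the main theorems (Section~\ref{sec:exist}) and study the case $Q=0$ further (Section~\ref{sec:least}).

\subsection{Comparison of Best Responses}\label{sec:compare}

In the next two lemmas, fix a $(P,Q)$-preferential decomposition and $X\in L^\infty_\Lambda(\R^N)$. The first lemma iterates \eqref{eq:pref}. The transfers are made in rounds so that no intermediate vector leaves the domain.

\begin{lemma}\label{lem:compare}
Let $m,m'\in D$ and $j\in[N]$. Let $u\in\R^N_+$ satisfy $u_j=0$ and $u_i\geq m_i-m_i'+(P^\T u)_i$ for all $i\neq j$. Then
\[
\phi_j(m')\leq\phi_j(m)+((P+Q)^\T u)_j.
\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:pref} to each $i\neq j$ in turn and using the monotonicity of $\rho_j$, we get
\begin{equation}\label{eq:round}
f_j(b+s)\leq f_j\big(b+P^\T s+(Q^\T s)_je_j\big)\quad\text{for } b\in D \text{ and } s\in\R^N_+\text{ with }s_j=0.
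\end{equation}
We may assume $\phi_j(m)<\infty$. Take $t\in D_j$ with $f_j(t,m_{-j})\geq0$. Starting from $a^0:=(t,m_{-j})$, define
\[
s^n_j:=0,\qquad s^n_i:=(a^n_i-m_i')^+\quad(i\neq j),\qquad a^{n+1}:=a^n-s^n+P^\T s^n+(Q^\T s^n)_je_j.
\]
Each coordinate of $a^n-s^n$ equals the corresponding coordinate of $a^n$ or of $m'$. Since $D$ is rectangular, induction gives $a^n-s^n\in D$ and $a^{n+1}\in D$. By \eqref{eq:round}, $f_j(a^n)\geq0$ for all $n$.

Let $U^n:=\sum_{k<n}s^k$. Then $a^n_j=t+((P+Q)^\T U^n)_j$, and $a_i^n=m_i-U_i^n+(P^\T U^n)_i$ for $i\neq j$. It follows that
\[
U_i^{n+1}=\max\{U_i^n,\ m_i-m_i'+(P^\T U^n)_i\}\qquad(i\neq j).
\]
By induction, $U^n\leq u$ for all $n$, and therefore $s^n\to0$. With $t':=t+((P+Q)^\T u)_j$, we have $a^n\leq(t',m'_{-j})+s^n$. As $f_j$ is increasing and continuous, $f_j(t',m'_{-j})\geq0$. Thus $\phi_j(m')\leq t'$, and we take the infimum over $t$.
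\end{proof}

\begin{lemma}\label{lem:reflect}
Suppose that $\spr(P)<1$ and that $\phi$ is finite at some point of $D$.
\begin{enumerate}
\item[(i)] The map $\phi$ is finite and continuous on $D$, with values in $D$.
\item[(ii)] For $m,m'\in D$, there are $u\geq(m-m')^+$ and $z\geq0$ with $m-m'=(I-P^\T)u-z$ such that $z_j>0$ implies
\begin{equation}\label{eq:z}
u_j=0,\qquad m_j<m_j',\qquad z_j\leq(Q^\T u)_j+F_j(m')-F_j(m).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m,m'\in D$, $d:=m-m'$ and $w:=G|d|$, so that $w=|d|+P^\T w$.

(i) Lemma~\ref{lem:compare} applies with $u=w-w_je_j$ to both $(m,m')$ and $(m',m)$. Hence $\phi$ is finite everywhere on $D$, and $|\phi(m)-\phi(m')|\leq(P+Q)^\T G|d|$. Finite values of $\phi_j$ lie in $D_j$.

(ii) The continuous map $u\mapsto(d+P^\T u)^+$ sends the box $[0,w]$ into itself, so it has a fixed point $u$. Clearly $u\geq d^+$. Set $z:=u-d-P^\T u\geq0$. If $z_j>0$, then $u_j=0$ and $-d_j=z_j+(P^\T u)_j>0$. Lemma~\ref{lem:compare} now gives
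\[
F_j(m')-F_j(m)=-d_j-\phi_j(m')+\phi_j(m)\geq-d_j-((P+Q)^\T u)_j=z_j-(Q^\T u)_j.\qedhere
\]
\end{proof}

We will add up the inequalities \eqref{eq:z} with suitable weights. The cut radius enters through the choice of these weights.

\begin{lemma}\label{lem:weights}
Suppose that $\kappa(P,Q)<1$, and let $A,B\subseteq[N]$ be disjoint. There is a vector $v$ with $\one\leq v\leq C(P,Q)\one$ such that
\begin{align}
v_i&\geq1+(Pv)_i+\sum_{j\in A}Q_{ij}v_j\qquad\text{for all }i\notin A,\label{eq:vA}\\
v_i&\geq1+(Pv)_i+\sum_{j\in B}Q_{ij}v_j\qquad\text{for all }i\notin B.\label{eq:vB}
\end{align}
\end{lemma}

\begin{proof}
Call $S$ admissible if $B\subseteq S\subseteq[N]\setminus A$. For such $S$, define
\[
M^S_{ij}:=\begin{cases}P_{ij}+Q_{ij}&\text{if }i\in S,\ j\in A,\text{ or if }i\notin S,\ j\in B,\\ P_{ij}&\text{otherwise.}\end{cases}
\]
Then $0\leq M^S\leq P+Q^S$, so $v^S:=\sum_{n\geq0}(M^S)^n\one$ lies between $\one$ and $C(P,Q)\one$. Choose an admissible $S$ that maximizes $\one^\T v^S$, and let $v:=v^S$.

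The identity $v=\one+M^Sv$ gives \eqref{eq:vA} for $i\in S$ and \eqref{eq:vB} for $i\notin S$. Each remaining inequality concerns an index $i\notin A\cup B$. Suppose that one fails, and let $S'$ be the admissible set obtained by moving $i$ to the other side of the cut. Only row $i$ of the matrix changes, so $\one+M^{S'}v=v+\eta e_i$ for some $\eta>0$. Then $v^{S'}-v=\eta(I-M^{S'})^{-1}e_i\geq\eta e_i$, which contradicts the choice of $S$.
\end{proof}

\subsection{Existence, Uniqueness and Sharpness}\label{sec:exist}

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Let $(\Lambda_j)_{j\in[N]}$ be a $(P,Q)$-preferential decomposition with $\kappa(P,Q)<1$, and let $\rho_1,\ldots,\rho_N$ be any risk measures. A Nash allocation at $X\in L^\infty_\Lambda(\R^N)$ exists if and only if $\phi^X$ is finite at some point of $D(X)$. In that case the Nash allocation $r(X)$ is unique, and
\begin{equation}\label{eq:error}
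\|m-r(X)\|_1\leq C(P,Q)\,\|m-\phi^X(m)\|_1\qquad\text{for all }m\in D(X).
\end{equation}
In particular, if the decomposition is also self-feasible and self-infeasible, then there is exactly one Nash allocation rule.
\end{theorem}

\begin{proof}
The map $\phi$ is finite at any Nash allocation, so the finiteness condition is necessary. Assume that it holds, and write $C:=C(P,Q)$.
\begin{itemize}
\item \textbf{A lower bound on changes in surplus:} We claim that, for all $m,m'\in D$,
\begin{equation}\label{eq:key}
\|m-m'\|_1\leq C\sum_{j\in[N]}\Big(\sgn(m_j-m_j')\,\big(F_j(m)-F_j(m')\big)\Big)^+.
\end{equation}
Apply Lemma~\ref{lem:reflect}(ii) to $(m,m')$ to get $(u,z)$, and to $(m',m)$ to get $(u',z')$. Then
\[
u+u'\geq|m-m'|,\qquad(I-P^\T)(u+u')=z+z'.
\]
Let $A:=\{j\mid z_j>0\}$ and $B:=\{j\mid z_j'>0\}$. We have $m_j<m_j'$ on $A$ and $m_j>m_j'$ on $B$, so these sets are disjoint. Moreover, $u$ vanishes on $A$ and $u'$ vanishes on $B$. Take $v$ from Lemma~\ref{lem:weights}. Multiply \eqref{eq:vA} by $u_i$ and \eqref{eq:vB} by $u_i'$, and sum over $i$. This yields
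\[
v^\T(z+z')=(u+u')^\T(I-P)v\geq\one^\T(u+u')+\sum_{j\in A}v_j(Q^\T u)_j+\sum_{j\in B}v_j(Q^\T u')_j.
\]
Now bound $z_j$ for $j\in A$ and $z_j'$ for $j\in B$ by \eqref{eq:z}. The terms involving $Q$ cancel, and we are left with
\[
\one^\T(u+u')\leq\sum_{j\in A}v_j\big(F_j(m')-F_j(m)\big)+\sum_{j\in B}v_j\big(F_j(m)-F_j(m')\big).
\]
Since $0\leq v_j\leq C$, this proves \eqref{eq:key}.

\item \textbf{Existence:} Fix $m^0\in D$ and $R>C\|F(m^0)\|_1$. Let $J_j$ be the compact interval $D_j\cap[m^0_j-R,m^0_j+R]$. By Lemma~\ref{lem:reflect}(i) and Brouwer's theorem, there is $m\in\prod_jJ_j$ such that each $m_j$ is the point of $J_j$ nearest to $\phi_j(m)$. Thus $F_j(m)>0$ forces $m_j=\min J_j$, and $F_j(m)<0$ forces $m_j=\max J_j$. In particular, $\sgn(m_j-m_j^0)F_j(m)\leq0$ for all $j$. By \eqref{eq:key},
\[
\|m-m^0\|_1\leq C\|F(m^0)\|_1<R.
\]
Hence $m_j\neq m_j^0\pm R$, which rules out $F_j(m)<0$. If $F_j(m)>0$, then $m_j=\min D_j$, which contradicts $\phi_j(m)\in D_j$. Therefore $F(m)=0$.

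\item \textbf{Uniqueness and the error bound:} If $m'$ is any Nash allocation, then \eqref{eq:key} gives $\|m-m'\|_1\leq C\|F(m)\|_1$ for all $m\in D$. This is \eqref{eq:error}, and it shows that $F$ has no other zero.
\end{itemize}
The last assertion follows from the finiteness of $\phi^X$ noted in Section~\ref{sec:br}.
\end{proof}

The condition $\kappa(P,Q)<1$ cannot be relaxed for any pair of matrices, even under all standing assumptions of \citet{AF}.

\begin{theorem}[Sharpness]\label{thm:sharp}
Suppose that $\kappa(P,Q)\geq1$. There is a concave, self-feasible and self-infeasible $(P,Q)$-preferential decomposition, affine on its domain, that has a continuum of Nash allocations at $X=0$ for every choice of risk measures.
\end{theorem}

\begin{proof}
We construct $d\neq0$ and $h^1,\ldots,h^N\in\R^N_+$ such that, for all $j$,
\begin{equation}\label{eq:h}
h^j_j=1,\qquad(h^j)^\T d=0,\qquad h^j_i\leq(Ph^j)_i+Q_{ij}\quad\text{for }i\neq j.
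\end{equation}
\begin{itemize}
\item \textbf{Reduction to an irreducible block:} Choose $S,K\subseteq[N]$ such that $(P+Q^S)_{KK}$ is irreducible with spectral radius at least $1$. The diagonal is zero, so $|K|\geq2$. If $K\subseteq S$ or $K\cap S=\emptyset$, then $(Q^S)_{KK}=0$. In that case we replace $S$ by a singleton in $K$, which can only increase the block. We may thus assume that $K_1:=K\cap S$ and $K_2:=K\setminus S$ are nonempty.

Let $\sigma\geq1$ be the spectral radius of the block. Let $M$ equal $(P+Q^S)/\sigma$ on $K\times K$ and zero elsewhere. There is $w=M^\T w$ that is positive on $K$ and zero elsewhere. Both $M_{K_1K_1}$ and $M_{K_2K_2}$ have spectral radius below $1$.

\item \textbf{Construction of the vectors:} Write $w=w^1+w^2$ with $w^\ell$ supported on $K_\ell$, and set
\[
d:=(I-M^\T)w^1=-(I-M^\T)w^2.
\]
Then $d$ vanishes outside $K$, and $d_{K_1}=(I-M_{K_1K_1}^\T)w_{K_1}\neq0$. For $j\notin K$, take $h^j:=e_j$. For $j\in K_2$, let
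\[
h^j_j:=1,\qquad h^j_{K_1}:=(I-M_{K_1K_1})^{-1}M_{K_1j}\geq0,
\]
with all other entries zero. Since $Q^S$ vanishes on $K_1\times K_1$, we have $h_i^j=(Mh^j)_i\leq(Ph^j)_i+Q_{ij}$ for $i\in K_1$. For the other $i\neq j$ the inequality in \eqref{eq:h} is trivial. Also, $(h^j)^\T d=(w^1)^\T(I-M)h^j=0$. For $j\in K_1$, exchange $K_1$ and $K_2$ and use the second expression for $d$. This proves \eqref{eq:h}.

\item \textbf{Construction of the decomposition:} Define $\Lambda_j(x,m):=(h^j)^\T(x+m-|d|)$ if $x+m\geq0$, and $\Lambda_j(x,m):=-\infty$ otherwise. These are concave aggregation functions, and \eqref{eq:h} gives \eqref{eq:pref}. Self-infeasibility holds with $\underline r=-x$. Self-feasibility holds with $\bar r=-x+c\one$ for any $c>\max_j(h^j)^\T|d|$.

Let $m:=|d|+\theta d\geq0$ with $\theta\in[-1,1]$. Then $f_j^0(t,m_{-j})=t-m_j$ for all $t\geq0$. Hence every such $m$ is a Nash allocation at $X=0$.\qedhere
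\end{itemize}
\end{proof}

\begin{corollary}\label{cor:L}
Fix risk measures and $L\geq0$. Every self-feasible and self-infeasible decomposition with self-preferential constant $L$ has a unique Nash allocation rule if and only if
\[
L<\frac{1}{\sqrt{\lfloor N^2/4\rfloor}}.
\]
The same equivalence holds within the class of concave decompositions.
\end{corollary}

\begin{proof}
For $Q=L(\one\one^\T-I)$, the matrix $Q^S$ is $L$ times the adjacency matrix of a complete bipartite graph. Its spectral radius is $L\sqrt{|S|(N-|S|)}$. Hence $\kappa(0,Q)=L\sqrt{\lfloor N^2/4\rfloor}$, and Theorems~\ref{thm:main} and~\ref{thm:sharp} apply.
\end{proof}

\begin{remark}
This threshold equals $2/N$ for even $N$ and exceeds $1/(N-1)$ for all $N\geq3$. The three-bank counterexample of \citet[Example~3.18]{AF} is $(0,Q)$-preferential with $Q_{31}=Q_{32}=3/4$, $Q_{13}=Q_{23}=2/3$ and all other entries zero. Its cut radius is exactly $1$.
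\end{remark}

The next example shows that a suitable $P$ can remove the restriction on the size of the system altogether.

\begin{example}[Mean-field utility]
Let $\varepsilon,\lambda>0$. For $y=x+m\in\R^N_+$ and $\bar y:=\one^\T y/N$, take
\[
\Lambda_j(x,m):=\log(\varepsilon+y_j)+\frac{\lambda}{N}\log(\varepsilon+\bar y).
\]
\citet[Example~3.17]{AF} solve the case $N=2$, $X=0$. Let $\beta:=\lambda/(1+\lambda)$ and $P:=\frac{\beta}{N-1}(\one\one^\T-I)$. Since $N(\varepsilon+\bar y)\geq\varepsilon+y_j$, the derivative of $\Lambda_j$ in the direction $P_{i\cdot}-e_i$, for $i\neq j$, is
\[
\frac{\beta}{(N-1)(\varepsilon+y_j)}-\frac{(1-\beta)\lambda}{N^2(\varepsilon+\bar y)}\geq\frac{\beta}{\varepsilon+y_j}\Big(\frac1{N-1}-\frac1N\Big)>0.
\]
So the decomposition is $(P,0)$-preferential with $\kappa(P,0)=\beta<1$. It is self-feasible because the logarithm is unbounded, and self-infeasible with $\underline r=-x$. The Nash allocation rule is therefore unique for all $N$, $\varepsilon$ and $\lambda$.
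\end{example}

\subsection{Least Allocations}\label{sec:least}

Suppose now that $Q=0$, so that $\kappa(P,0)=\spr(P)$. When $\spr(P)<1$, define a partial order by
\[
a\preceq b\quad\Longleftrightarrow\quad G(b-a)\geq0.
\]
Since $G\geq0$, the relation $a\leq b$ implies $a\preceq b$. \citet[Section~5]{AF} ask whether Nash allocation rules are monotone or convex. The next theorem gives an answer in terms of this order.

\begin{theorem}[Least allocation]\label{thm:least}
Consider a self-feasible and self-infeasible $(P,0)$-preferential decomposition with $\spr(P)<1$. Let $r$ be its Nash allocation rule, and let $X,X'\in L^\infty_\Lambda(\R^N)$.
\begin{enumerate}
\item[(i)] If $m\in D(X)$ and every bank $j$ with $m_j<r_j(X)$ is acceptable at $m$, then $r(X)\preceq m$.
\item[(ii)] If $X\leq X'$, then $r(X')\preceq r(X)$.
\item[(iii)] If all $\Lambda_j$ are concave and all $\rho_j$ are convex, then $r(\alpha X+(1-\alpha)X')\preceq\alpha r(X)+(1-\alpha)r(X')$ for $\alpha\in[0,1]$.
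\item[(iv)] Suppose that all banks are acceptable at $m^0\in D(X)$, and define
\begin{equation}\label{eq:iter}
m^{n+1}:=\phi^X(m^n)+P^\T\big(m^n-\phi^X(m^n)\big).
\end{equation}
Then all banks are acceptable at every $m^n$, and $0\leq G(m^n-r(X))\leq(P^\T)^nG|m^0-r(X)|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:reflect}(ii) with $m'=r(X)$. If $z_j>0$, then $m_j<r_j(X)$ and $z_j\leq-F_j(m)\leq0$, a contradiction. So $z=0$ and $G(m-r(X))=u\geq0$.

(ii) Under the shock $X'$, all banks are acceptable at $r(X)$. Apply (i).

(iii) By concavity of $\Lambda_j$ and convexity and monotonicity of $\rho_j$, all banks are acceptable at $\alpha r(X)+(1-\alpha)r(X')$ under the shock $\alpha X+(1-\alpha)X'$. Apply (i).

(iv) For $m,m'\in D$ and $w\geq0$, Lemma~\ref{lem:compare} with $u=w-w_je_j$ shows that
\begin{equation}\label{eq:Z}
m-m'=(I-P^\T)w\quad\Longrightarrow\quad\phi(m')\leq\phi(m)+P^\T w.
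\end{equation}
Suppose that $m^n\in D$ and $w:=F(m^n)\geq0$. Then $m^{n+1}\geq\phi(m^n)$, so $m^{n+1}\in D$. Also $m^n-m^{n+1}=(I-P^\T)w$, so \eqref{eq:Z} gives $\phi(m^{n+1})\leq m^{n+1}$. By induction, all banks are acceptable at every iterate.

Write $r:=r(X)$, $y^n:=G(m^n-r)$ and $b^n:=(P^\T)^nG|m^0-r|$. By (i), $y^n\geq0$, and clearly $y^0\leq b^0$. Suppose that $y^n\leq b^n$. The vector $m^*:=r+(P^\T)^n|m^0-r|$ satisfies $m^*\geq r$, so $\phi(m^*)\leq r$. It also satisfies $m^*-m^n=(I-P^\T)(b^n-y^n)$. By \eqref{eq:Z}, $\phi(m^n)\leq r+P^\T(b^n-y^n)$. Therefore
\[
y^{n+1}=y^n-F(m^n)=P^\T y^n+\phi(m^n)-r\leq P^\T b^n=b^{n+1}.\qedhere
\]
\end{proof}

\section{Case Study: Eisenberg-Noe Networks}\label{sec:EN}

\subsection{Clearing Payments and the Natural Decomposition}

Bank $i$ owes $\bar p_{ij}\geq0$ to bank $j$, with $\bar p_{ii}=0$, and owes $\bar p_{i0}>0$ to society. Put $\bar p_i:=\sum_{j=0}^N\bar p_{ij}$, $\bar p:=(\bar p_i)_{i\in[N]}$, $\pi_{ij}:=\bar p_{ij}/\bar p_i$ and $\pi:=(\pi_{ij})_{i,j\in[N]}$. Given external assets $x\in\R^N_+$, a clearing vector is a solution $p\in[0,\bar p]$ of
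\begin{equation}\label{eq:clear}
p_i=g_i\big(x_i+(\pi^\T p)_i\big),\qquad i\in[N].
\end{equation}
The model of \citet{EN} has $g_i(a)=\min\{\bar p_i,a\}$. We allow any increasing $\lambda_i$-Lipschitz function $g_i\colon\R_+\to[0,\bar p_i]$ with $g_i(\bar p_i)=\bar p_i$. When \eqref{eq:clear} has a unique solution $p(x)$, the natural decomposition of \citet{AF} at level $\gamma\in(0,1)$ is
\begin{equation}\label{eq:ENdec}
\Lambda_j(x,m):=\begin{cases}\pi_{j0}\,p_j(x+m)-\gamma\bar p_{j0}&\text{if }x+m\geq0,\\-\infty&\text{otherwise.}\end{cases}
\end{equation}
Here $D(X)=-\essinf X+\R^N_+$ for every $X\in L^\infty(\R^N)$. For the Eisenberg-Noe model, the preferential inequality below is in their Proposition~4.1. We give a short proof that covers general $g_i$.

\begin{proposition}\label{prop:EN}
Let $P:=\diag(\lambda)\pi$ and suppose that $\spr(P)<1$. Then \eqref{eq:clear} has a unique solution, and \eqref{eq:ENdec} is a self-feasible and self-infeasible $(P,0)$-preferential decomposition.
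\end{proposition}

\begin{proof}
A solution $p$ exists by Brouwer's theorem. Let $H:=\diag(\lambda)\pi^\T$, so that $\spr(H)=\spr(P)<1$. Call $y\geq0$ a subsolution at $x$ if $y_i\leq g_i(x_i+(\pi^\T y)_i)$ for all $i$. A subsolution satisfies $(y-p)^+\leq H(y-p)^+$, and hence $y\leq p$. It follows that the solution $p(x)$ is unique and increasing in $x$. It is continuous because $|p(x)-p(x')|\leq(I-H)^{-1}\diag(\lambda)|x-x'|$. Thus \eqref{eq:ENdec} is a decomposition. It is self-feasible with $\bar r=\bar p-x$ and self-infeasible with $\underline r=-x$.

Fix $x\geq0$, $i\in[N]$ and $\delta\geq0$, and let $y:=p(x+\delta e_i)$. Define $y'$ by $y_k':=y_k$ for $k\neq i$ and
\[
y_i':=g_i\big(x_i+(\pi^\T y)_i\big)\geq y_i-\lambda_i\delta.
\]
As $\pi_{ii}=0$, we have $(\pi^\T y')_i=(\pi^\T y)_i$. For $k\neq i$, we have $(\pi^\T y)_k\leq(\pi^\T y')_k+\delta P_{ik}$. So $y'$ is a subsolution at $x+\delta P_{i\cdot}$. This gives $p_j(x+\delta e_i)\leq p_j(x+\delta P_{i\cdot})$ for $j\neq i$, which is \eqref{eq:pref} with $Q=0$.
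\end{proof}

\subsection{The Unique Nash Allocation}

Corollary~\ref{cor:L} does not suffice for these networks. If the only interbank obligation runs from bank $1$ to bank $2$, then any self-preferential constant is at least $\pi_{12}$, which can be arbitrarily close to $1$. We use $P=\pi$ instead.

\begin{theorem}\label{thm:EN}
Consider an Eisenberg-Noe network with $\varepsilon:=\min_i\pi_{i0}>0$, the decomposition \eqref{eq:ENdec}, and any risk measures $\rho_1,\ldots,\rho_N$. There is exactly one Nash allocation rule $r\colon L^\infty(\R^N)\to\R^N$. It has the following properties for all $X,X'\in L^\infty(\R^N)$.
\begin{enumerate}
\item[(i)] \textbf{Error bound:} For $m\in D(X)$, we have $\|m-r(X)\|_1\leq\varepsilon^{-1}\|m-\phi^X(m)\|_1$.
\item[(ii)] \textbf{Minimal total capital:} If $m\in D(X)$ and every bank $j$ with $m_j<r_j(X)$ is acceptable at $m$, then
\[
\one^\T m\geq\one^\T r(X)+\frac\varepsilon2\|m-r(X)\|_1.
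\]
\item[(iii)] \textbf{Dependence on the shock:} We have $r(X+c)=r(X)-c$ for $c\in\R^N$, and
\[
\|r(X)-r(X')\|_1\leq\frac2\varepsilon\sum_{i\in[N]}\|X_i-X_i'\|_\infty.
\]
The total $\one^\T r(X)$ is decreasing in $X$. It is convex in $X$ if all $\rho_j$ are convex.
\item[(iv)] \textbf{Computation:} The iteration \eqref{eq:iter} with $P=\pi$ and $m^0=\bar p-\essinf X$ satisfies
\[
\|m^n-r(X)\|_1\leq\frac2\varepsilon(1-\varepsilon)^n\|\bar p\|_1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The row sums of $\pi$ are at most $1-\varepsilon$. Hence $\kappa(\pi,0)\leq1-\varepsilon$ and $C(\pi,0)\leq1/\varepsilon$. Proposition~\ref{prop:EN} with $\lambda=\one$ and Theorem~\ref{thm:main} give existence, uniqueness and (i). For the rest, note that the $\ell^1$ operator norms of $\pi^\T$, $G$ and $G^{-1}=I-\pi^\T$ are at most $1-\varepsilon$, $1/\varepsilon$ and $2$, respectively. If $a\preceq b$ and $u:=G(b-a)\geq0$, then
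\begin{equation}\label{eq:sum}
\one^\T(b-a)=\sum_{i\in[N]}\pi_{i0}u_i\geq\varepsilon\|u\|_1\geq\frac\varepsilon2\|b-a\|_1.
\end{equation}

(ii) Combine \eqref{eq:sum} with Theorem~\ref{thm:least}(i).

(iii) The decomposition depends only on $x+m$. So $r(X)-c$ is a Nash allocation at $X+c$, and uniqueness gives the first identity. Now let $c_i:=\|X_i-X_i'\|_\infty$, so that $X-c\leq X'\leq X+c$. Theorem~\ref{thm:least}(ii) gives $r(X)-c\preceq r(X')\preceq r(X)+c$, that is, $|G(r(X')-r(X))|\leq Gc$. The norm bounds yield the Lipschitz estimate. The claims on the total follow from \eqref{eq:sum} and Theorem~\ref{thm:least}(ii) and (iii), because $x\mapsto p(x)$ is concave \citep[Lemma~5]{EN}.

(iv) All banks pay in full at $m^0$, so they are acceptable there. Since $-\essinf X\leq r(X)\leq m^0$, we have $|m^0-r(X)|\leq\bar p$. Apply Theorem~\ref{thm:least}(iv) and the norm bounds.
\end{proof}

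By part (ii), $r(X)$ is the only minimizer of total capital among the vectors at which all banks are acceptable. Part (ii) also covers joint deviations. If the banks outside a coalition keep their capital, then the coalition cannot lower its total capital while its members remain acceptable.

\begin{example}[Bankruptcy costs]
Following \citet{GY}, suppose that a defaulting bank loses a further $\eta>0$ per unit of shortfall. Then $g_i(a)=\min\{\bar p_i,((1+\eta)a-\eta\bar p_i)^+\}$. This function is $(1+\eta)$-Lipschitz but not concave. By Proposition~\ref{prop:EN} and Theorem~\ref{thm:main}, there is exactly one Nash allocation rule whenever $(1+\eta)\spr(\pi)<1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

All $(P,Q)$-preferential decompositions with finite best responses have a unique Nash allocation if and only if $\kappa(P,Q)<1$. The case $P=0$ gives the optimal self-preferential threshold. The case $Q=0$ gives uniqueness for the natural decomposition of every Eisenberg-Noe network with positive obligations to society.

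The criterion is exact for the class determined by $(P,Q)$. A particular decomposition may still have a unique Nash allocation when it fails. Our treatment of networks also relies on proportional repayment, which makes one matrix $P$ valid in all scenarios. With several seniority classes, the recipient of a marginal payment depends on the scenario, and we do not know an exact uniqueness condition in that setting.

\end{document}
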